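# Stopping Halfway to Pareto Optimality: Conditional Joint Action Learning in Noisy Graded Prisoner's Dilemmas

Claude

*Autonomous unpublished manuscript*

## Abstract

Banerjee and Sen showed that two conditional joint action learners (CJAL) who explore uniformly and then play greedily reach mutual cooperation in a Prisoner's Dilemma with $R+S>2P$. We show that this Pareto optimality is lost once partial cooperation is possible. Each agent chooses a cooperation level in $[0,1]$, and payoffs are extended bilinearly. Rewards carry bounded noise whose density covers the payoff range but whose variance may be arbitrarily small. For every dilemma with $2R>T+S$ and $R+S>2P$, two results hold with probability tending to one as exploration lengthens. A single added level $a\in(1/2,1)$ captures both agents forever. On explicit fine grids, both agents settle on the first level above $1/2$ and earn, in the limit, the payoff of random play. Both results follow from a selection theorem for a class of symmetric games. That theorem also shows that on such grids, in a linear duopoly with cross-price coefficient at most $1/2$, the agents settle about midway between the Nash and monopoly prices.

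**Keywords:** Multiagent Learning, Prisoner's Dilemma, Algorithmic Collusion.

## Introduction

Independent learners often avoid the Nash equilibrium of a social dilemma. An early example is the CJAL learner (Banerjee & Sen 2005; 2007), which values an action by the opponent's observed behavior conditional on that action. Banerjee and Sen derived the condition $R+S>2P$ for reaching the Pareto optimum of the Prisoner's Dilemma and asked about more general games. Their calculation assumes that exploration leaves the agents with identical statistics, so that they move in lockstep.

Related effects are now studied as algorithmic collusion (Calvano et al. 2020). The analyses of sample-mean learners in (Hansen, Misra, & Pai 2021; Douglas, Provost, & Sundararajan 2026) concern two actions, where any symmetric improvement on the equilibrium is already optimal. Banchio and Mantegazza (2022) explain collusion among Q-learners through a continuous-time approximation.

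Two works are closest to ours. Lambin (2024) attributes high prices to simultaneous experimentation, using a mean-field model of Q-learners who explore and then exploit. Baek, Farias, and Wu (2026) study sellers who fit a linear demand curve. In a fluid limit, and as the exploration variance vanishes, their price tends to the common exploration mean whenever that mean lies between the Nash and monopoly prices. The idea that the exploration mean can be selected thus appears in their work, for a parametric learner.

We determine the limit of the actual random process of two tabular learners with many actions and independent noise, and we know of no earlier result that does so. The difficulty is that such agents do not move in lockstep. One could settle on a low level and free-ride while the other experiments. We give a condition that excludes this. We then use a rearrangement inequality to verify it, on suitable sets of levels, for every payoff matrix that Banerjee and Sen allow.

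The next section describes the games and the learner. The section after it states and proves the theorems. We finish with examples and open questions.

## CJAL Learning in Graded Games

### Graded Prisoner's Dilemma

Throughout, the payoffs satisfy

$$T>R>P>S,\qquad 2R>T+S,\qquad R+S>2P. \tag{1}$$

**Definition 1:** *Let $X\subset[0,1]$ be a set of $m$ levels containing $0$ and $1$. In the graded dilemma on $X$, the mean payoff for playing $x$ against $y$ is*

$$u(x,y)=Rxy+Sx(1-y)+T(1-x)y+P(1-x)(1-y).$$

Level $0$ is strictly dominant, $u(x,x)$ is strictly increasing, and $(1,1)$ maximizes the total payoff. We use two families of grids:

$$X_m=\{0,\tfrac2m,\tfrac3m,\dots,1\}\ \ (m\text{ odd}),\qquad Y_m=\{0,\tfrac1{m-1},\tfrac2{m-1},\dots,1\}\ \ (m\text{ even}).$$

### CJAL Learning

Consider any symmetric game $u$ on a finite set $X\subset\mathbb R$. An agent playing $x$ against $y$ receives $u(x,y)+\xi$.

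**Noise assumption:** The variables $\xi$ are i.i.d. across agents and rounds, bounded, and of mean zero. Their density has bounded variation and is bounded away from zero on $[-H,H]$ for some $H>\max u-\min u$.

A centered Gaussian of any positive variance, conditioned to lie in $[-H,H]$, qualifies.

**Definition 2:** *Let $n_i(x,y)$ count the rounds in which agent $i$ played $x$ against $y$. Let $Q_i(x,y)$ be its mean reward in those rounds, and let $n_i(x)=\sum_y n_i(x,y)$. A CJAL learner values $x$ at*

$$E_i(x)=\sum_y Q_i(x,y)\frac{n_i(x,y)}{n_i(x)}.$$

This is Banerjee and Sen's rule for random rewards, with learning rate $1/n_i(x,y)$. Note that $E_i(x)$ is simply the mean reward received from $x$.

## Dynamics of CJAL Learning

### Exploration Technique

The agents play independently and uniformly for $N$ rounds. Afterwards each plays the action with the largest estimate, breaking ties toward the smaller action. Time $0$ is the end of exploration.

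With the game and the noise fixed, "w.h.p." means with probability tending to one as $N\to\infty$. We say that CJAL **selects** $x^*$ if w.h.p. both agents play $x^*$ in all but finitely many rounds.

### Analysis of the Learning Dynamics

We begin with the intuition. After exploration, $E_i(x)$ is close to $q(x)=\frac1m\sum_y u(x,y)$. In a graded dilemma this equals $u(x,\mu)$, where $\mu$ is the mean level. The agents start at level $0$, are disappointed, and bring in higher levels as their estimates fall. Playing $(x,x)$ beats the initial estimate of $x$ exactly when $x>\mu$. This suggests that the agents round $\mu$ up to the next available level. With two levels, that happens to be full cooperation.

**Theorem 1:** *Assume (1) and the noise assumption. For every $a\in(1/2,1)$, CJAL selects $a$ in the graded dilemma on $\{0,a,1\}$.*

**Theorem 2:** *Assume (1) and the noise assumption. For all sufficiently large odd $m$, CJAL selects the first level above $1/2$ in the graded dilemma on $X_m$. If also $T-S<3(R-P)$, the same holds on $Y_m$ for all sufficiently large even $m$.*

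**Theorem 3:** *Let a seller charging $p$ against $p'$ have mean profit $p(1-p+\gamma p')$, where $0<\gamma\le1/2$, and let the noise assumption hold. Let $p_N=1/(2-\gamma)$ and $p_M=1/(2-2\gamma)$ be the Nash and monopoly prices. Suppose the available prices are $p_N+x(p_M-p_N)$ for $x\in X_m$. For all sufficiently large odd $m$, CJAL selects the price with $x=\frac12+\frac1{2m}$.*

These follow from a general criterion. List the actions as $a_1,\dots,a_m$ in order of decreasing $q$. Put $q_j=q(a_j)$ and $A_j=\{a_1,\dots,a_j\}$. Fix $k\ge2$ and $x^*=a_k$.

**Definition 3:** *A balanced state is a triple $(j,v,s)$ with $2\le j\le k$, where $v\in[q_{j+1},q_j]$ if $j<k$ and $v=q_k$ if $j=k$. Here $s$ is a nonnegative symmetric matrix supported on $(A_j\setminus\{x^*\})^2$ such that*

$$\frac{q(x)-v}{m}=\sum_y s(x,y)\,(v-u(x,y))\qquad(x\in A_j). \tag{2}$$

*Its weights are $\nu(x)=\frac1m+\sum_y s(x,y)$.*

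One may read $Ns$ as a table of greedy plays that brings all estimates on $A_j$ to the value $v$.

**Theorem 4:** *Under the noise assumption, CJAL selects $x^*$ if the following hold.*

- **(C1)** *$q_1>\dots>q_k$, and $q_k>q_j$ for $j>k$. Also $x^*=\max A_k$ and $u(x^*,x^*)>q_k$.*
- **(C2)** *$u(x,y)<q_k$ whenever $x,y\in A_k$, $x\ge y$ and $(x,y)\ne(x^*,x^*)$.*
- **(C3)** *For every balanced state, and every $y\in A_k$ such that $u(x,y)<v$ for all $x\in A_j$,*

$$\sum_{x\in A_j}\nu(x)\frac{u(y,x)-v}{v-u(x,y)}<0.$$

Condition (C3) says that staying at $y$ while the opponent experiments earns less than $v$.

The proof adapts standard tools: boundary drift conditions for random walks (Fayolle, Malyshev, & Menshikov 1995), coupling by minorization (Meyn & Tweedie 1993), and averaging by the Poisson equation (Benveniste, Métivier, & Priouret 1990).

### Proof of Theorem 4

Constants $c,C>0$ may depend on the game and the noise, but not on $N$.

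**Live actions.** W.h.p. all $n_i(x)\ge N/2m$ at time $0$, and we work on this event. Each round then changes one estimate of each agent by at most $b/N$, for a constant $b$.

Let $w_i$ be agent $i$'s second largest estimate. Call $x$ *live* for $i$ if $E_i(x)\ge w_i-b/N$. Only the largest estimate moves, which gives three facts.

- The value $w_i$ never increases, and the live set never shrinks.
- An action that is not live has not been played since time $0$. Hence $x$ is live exactly when its time-$0$ estimate is at least $w_i-b/N$.
- Just after an agent switches action, its previously live estimates span at most $b/N$. The live set can grow only at a switch, and its estimates then span at most $2b/N$.

**The fast process.** A *reference* consists of $(v,\nu)$ from a balanced state $(j,v,s)$, together with sets $B_1=B_2=A_j$. If $j<k$ and $v=q_{j+1}$, either $B_i$ may instead be $A_{j+1}$. In that case $(j+1,v,s)$ is balanced too.

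The references form a compact set. To see that $s$ is bounded, take the rows $x$ in decreasing order. In (2), the terms with $y\le x$ have coefficients at least $c$ by (C2), and those with $y>x$ are already bounded by symmetry.

Let $\tilde u$ equal $u$, except that $\tilde u(x^*,x^*)=\min u$. Then $\tilde u(x,y)<v$ for all $x\ge y$ in $A_k$.

A *state* is a pair $z=(z_1,z_2)$ with $z_i\in\mathbb R^{B_i}$, where no coordinate of $z_i$ is more than $b$ below its second largest. The *spread* of agent $i$ is $\max z_i-\min z_i$, and $\|z\|$ is the larger of the two spreads.

In a step with parameter $p=(U_i(x),\nu_i(x))_{i,x}$, each agent plays its top coordinate. If agent $i$ plays $x$ against $y$, then $z_i(x)$ changes by

$$\frac{\tilde u(x,y)+\xi-U_i(x)}{\nu_i(x)}.$$

Write $\Pi_p$ for this kernel. An *$\varepsilon$-process* $Z_t$ takes such steps with history-dependent parameters $p_t$ satisfying $|U_i(x)-v|\le\varepsilon$ and $|\nu_i(x)-\nu(x)|\le\varepsilon$, for a fixed reference. We take $\varepsilon\le1/2m$, and choose $b$ large enough to bound these steps too. Thus $\|Z_t\|\le\|Z_0\|+bt$, and an agent's spread is at most $b$ just after it switches.

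The vectors $NE_i$ on the live sets take exactly such steps, with $U_i=E_i$ and $\nu_i=(n_i+1)/N$, until a live set grows or $(x^*,x^*)$ is played.

**Lemma 1:** *For small $\varepsilon$, every $\varepsilon$-process satisfies $\Pr(\|Z_t\|>r)\le Ce^{-cr}$ for all $r\geq 0$ and all $t\ge C(1+\|Z_0\|)$.*

**Proof:** By compactness it suffices to treat one reference. Write each increment as the nominal drift $(\tilde u-v)/\nu$ plus an error. The error is bounded and has conditional mean $O(\varepsilon)$.

Call an interval of $L$ rounds *regular* if, on every subinterval, the errors of each coordinate sum to at most $\eta L$ in absolute value. We choose $\eta$ small below, and then $\varepsilon$ much smaller. By Azuma's inequality, an interval is irregular with probability at most $Ce^{-cL}$.

*(a) If an agent plays $y$ for $J$ consecutive rounds from time $t$, within a regular interval of length $L$, then $J\le C_1\Gamma$. Here $\Gamma=\|Z_t\|+\eta L+1$, and $C_1$ does not depend on $\eta$.*

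Say this is agent 2, and let agent 1 play $x$ in $J_x$ of these rounds. Since $y$ stays on top,

$$\sum_x J_x(\tilde u(y,x)-v)\ge-O(\Gamma). \tag{3}$$

Suppose first that $\tilde u(x_0,y)\ge v$ for some $x_0\in B_1$. Then $z_1(x_0)$ falls by at most $\eta L$, so no coordinate of $z_1$ falls by more than $O(\Gamma)$. Each $x\ge y$ has negative drift against $y$, so $J_x=O(\Gamma)$. For $x<y$ the coefficient in (3) is negative, so these $J_x$ are $O(\Gamma)$ as well.

Suppose instead that $\tilde u(x,y)<v$ for all $x\in B_1$. Then agent 1's spread stays at most $\max(\|Z_t\|,b)+\eta L$. All its coordinates therefore fall by the same amount, up to $O(\Gamma)$. That is, for some $\lambda\ge0$,

$$J_x=\frac{\lambda\,\nu(x)}{v-\tilde u(x,y)}+O(\Gamma).$$

Substitute this into (3). The coefficient of $\lambda$ is negative, by (C3) if $y\ne x^*$ and term by term if $y=x^*$. Hence $\lambda=O(\Gamma)$, proving (a).

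*(b) Let $\eta$ be small and $L$ large. If an agent switches to $y$ at time $t$ and keeps it through a regular interval $[t,t+L)$, then at time $t$ its opponent has spread at least $L/2C_1$ and plays an action greater than $y$.*

By (a), $\|Z_t\|\ge L/2C_1>b$, and this spread must be the opponent's. Suppose the opponent plays $x\le y$. Then $y$ has negative drift and leads by at most $b$, so this pair of actions lasts $O(1+\eta L)<L/2$ rounds. It must end with a switch by the opponent, at which time $\|Z\|\le b+\eta L$. Applying (a) to the remaining rounds gives $L/2\le C_1(b+2\eta L+1)$, which is false.

*(c) Tracing runs backward.* Let $r$ be large, let $t\ge C(1+\|Z_0\|)$, and suppose some agent has spread $h_0>r$ at time $t_0=t$. Let $t_1$ be the time of its last switch, or $0$ if there was none. At $t_1$, look at the other agent, call its spread $h_1$, and continue alternately. Put $L_n=t_n-t_{n+1}$.

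Suppose $h_n\ge c_n\max(r,t-t_n)$ for a constant $c_n>0$, as is true for $n=0$. We claim that $h_n\le2bL_n$.

- If $t_{n+1}>0$, this follows from $h_n\le b+bL_n$.
- If $t_{n+1}=0$, it follows from $h_n\le\|Z_0\|+bL_n$, because either $L_n\ge t/2$ or $h_n\ge c_nt/2$, and $C$ is large.

Consequently $L_n\ge c_n'\max(r,t-t_{n+1})$.

Now suppose $[t_{n+1},t_n)$ is regular. If $t_{n+1}=0$, then (a) gives $L_n\le2C_1(1+\|Z_0\|)$, contradicting $L_n\ge c_n't$. So $t_{n+1}>0$, and (b) continues the induction with a strictly greater action.

The action can increase fewer than $m$ times. Hence some interval of length $L\ge cr$, starting within $L/c$ rounds before $t$, is irregular. A union bound over these intervals proves the lemma. ∎

**Lemma 2:** *For small $\varepsilon$ and large $M$, every $\varepsilon$-process has these properties.*

1. *If $\|Z_0\|\le M^{1/3}$, each agent's smallest coordinate falls by at least $cM$ in expectation over $M$ rounds.*
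2. *If $B_1=B_2=A_k$, the expected time until $(x^*,x^*)$ is played is at most $C(1+\|Z_0\|)$.*
3. *Suppose $B_1=B_2$ and $\|Z_0\|\le M^{1/3}$. Suppose all $p_t$ lie within $\delta$ of a parameter $\bar p$ that is the same for both agents and is within $\varepsilon$ of the reference. Then the numbers of plays of $(x,y)$ and $(y,x)$ in $M$ rounds have expected absolute difference at most $C(\sqrt M+\delta M)$.*

**Proof:** By Lemma 1, fix $\Lambda$ such that $\Pr(\|Z_t\|\le\Lambda)\ge3/4$ for $t\ge C(1+\|Z_0\|)$. By the noise assumption, every increment has conditional density at least $c$ on a fixed interval $[-\omega,\omega]$.

*Part 1.* The smallest coordinate never increases. From a state with $\|z\|\le\Lambda$, a fixed number of increments in $[-\omega,-\omega/2]$ lowers it by at least $1$, since the coordinate sum falls while the spread stays bounded. This event has probability at least $c$. Sum over disjoint time windows.

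*A minorization.* Let $B_1=B_2=B$, and identify vectors $z_i$ that differ by a constant. Given $\|z\|\le\Lambda$, put

$$e_i(x)=z_i(x)-\min z_i+1,\qquad K=\lceil2(\Lambda+1)/\omega\rceil,\qquad \zeta=\min\Big(\frac\omega2,\frac1{4K^2}\Big).$$

Consider an auxiliary process in which the increments of coordinate $(i,x)$ are uniform on $-e_i(x)/K+[-\zeta,\zeta]$. A coordinate played $K$ times lies below every coordinate of that agent played fewer times. After $K|B|$ rounds, each has therefore been played exactly $K$ times.

Modulo constants, the coordinates are then i.i.d., with a joint law $\chi$ that does not depend on $z$. Comparing densities step by step, the $\varepsilon$-process satisfies $\Pr(Z_{K|B|}\in\cdot)\ge c\chi$.

*Part 2.* Make repeated trials. A trial starting at $z$ waits $C(1+\|z\|)$ rounds and then runs $K|B|$ more. It ends with $(x^*,x^*)$ on top with probability at least $c$. Whatever its start, its final state has expected norm at most $C$, by Lemma 1. The expected trial lengths, counted only until success, therefore sum to at most $C(1+\|Z_0\|)$.

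*Part 3.* The same trials couple two copies of the Markov chain $\bar\Pi=\Pi_{\bar p}$, started at $z$ and $z'$, in expected time at most $C(1+\|z\|+\|z'\|)$.

Let $\varphi(z)$ be the indicator that $(x,y)$ is on top minus the indicator that $(y,x)$ is. Take $z'$ to be $z$ with the agents exchanged. By symmetry, $\bar\Pi^t\varphi(z')=-\bar\Pi^t\varphi(z)$. So the coupling shows that $\psi=\sum_{t\ge0}\bar\Pi^t\varphi$ converges, with

$$|\psi(z)|\le C(1+\|z\|),\qquad \psi-\bar\Pi\psi=\varphi.$$

Hence

$$\sum_{t<M}\varphi(Z_t)=\psi(Z_0)-\psi(Z_M)+\sum_{t<M}\big[\psi(Z_{t+1})-\Pi_{p_t}\psi(Z_t)\big]+\sum_{t<M}(\Pi_{p_t}-\bar\Pi)\psi(Z_t).$$

Lemma 1 gives $\sum_{t\le M}\mathbb E(1+\|Z_t\|)^2\le CM$. The boundary terms and the martingale therefore contribute $O(\sqrt M)$.

The noise density has bounded variation and compact support, so $\Pi_{p_t}$ and $\bar\Pi$ differ by $O(\delta)$ in total variation. Steps are bounded, so the last sum contributes $O(\delta M)$. ∎

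**Returning to the learners.** Let $Ns_t(x,y)$ count the greedy rounds before time $t$ in which agent 1 played $x$ and agent 2 played $y$. Measure the asymmetry by

$$\delta_t=N^{-1/4}+\sum_{x,y}|s_t(x,y)-s_t(y,x)|.$$

Let $K_0$ exceed the total mass of every balanced $s$ by at least $1$. By Azuma's inequality, w.h.p., for all $x$ and all $t\le K_0N$,

$$\frac{n_1(x)}N\approx\frac1m+\sum_ys_t(x,y),\qquad \frac{n_1(x)E_1(x)}N\approx\frac{q(x)}m+\sum_ys_t(x,y)u(x,y), \tag{4}$$

with errors at most $N^{-1/3}$. The same holds for agent 2 with $s_t$ transposed.

*The start.* Both agents begin with $a_1$, and $u(a_1,a_1)<q_2$. By (4), at the first switch by either agent, both agents' estimates on $A_2$ equal $q_2+O(N^{-1/3})$. Both live sets are $A_2$, and $s_t$ is within $o(1)$ of a balanced matrix.

If $k=2$, call this time $\tau$ and go to the last step. Otherwise wait $\lceil N^{3/4}\rceil$ rounds. The live sets are then unchanged, $\delta_t=O(N^{-1/4})$, and w.h.p. $\|Z_t\|\le\log^2N$ by Lemma 1.

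Let $\tau$ be the first time from then on at which $x^*$ is live for both agents or one of four failures occurs:

$$\text{(4) fails},\qquad t\ge K_0N,\qquad \|Z_t\|>N^{1/7},\qquad \delta_t>N^{-1/8}.$$

*The process stays near a reference.* Before $\tau$, put $v_t=E_1(a_1)$. By (4), all live estimates of both agents are $v_t+O(\delta_t)$, and $\nu_1-\nu_2=O(\delta_t)$. The description of live actions by their time-$0$ estimates leaves two possibilities, each with $j<k$:

- Both live sets are $A_j$, and $v_t$ is within $O(\delta_t)$ of $[q_{j+1},q_j]$.
- The live sets are $A_j$ and $A_{j+1}$, and $v_t=q_{j+1}+O(\delta_t)$.

By (4), every limit point of $(j,v_t,s_t)$ as $N\to\infty$ is balanced. By compactness, the parameters are uniformly within $o(1)$ of a reference. In particular, time $K_0N$ is not reached.

*The spreads stay small.* Divide the time before $\tau$ into at most $2m$ epochs with constant live sets. Divide each epoch into blocks of $M=\lceil\sqrt N\rceil$ rounds. If a block is cut short, extend it for the analysis with frozen parameters. Each block is then an $\varepsilon$-process with initial norm at most $M^{1/3}$.

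Apply Lemma 1 with $r=\log^2N$ and take a union bound. W.h.p. every full block ends with norm at most $\log^2N$, and no block raises $\max(\|Z\|,\log^2N)$ by more than a constant factor. At most $2m$ blocks are cut short, and an enlarged live set starts with spread at most $2b$. So w.h.p. $\|Z_t\|=O(\log^2N)$ up to $\tau$.

*The asymmetry stays small.* Consider an epoch with equal live sets. By Lemma 2(3), a block starting at $t$ raises $\delta$ by at most $C(\sqrt M+\delta_tM)/N$ in conditional expectation. A shortened block adds at most $2M/N$. There are $O(N/M)$ blocks, and $M^{-1/2}\le\delta_{\rm start}$. The discrete Gronwall inequality therefore gives

$$\mathbb E\,\delta_{\rm end}\le C\,\mathbb E\,\delta_{\rm start}. \tag{5}$$

Now consider an epoch with live sets $A_j$ and $A_{j+1}$. The agent with live set $A_j$ acquires $a_{j+1}$ before its smallest coordinate has fallen by $CN\delta_{\rm start}$. By Lemma 2(1), the epoch has conditional expected length $O(N\delta_{\rm start}+M)$. Each round adds at most $2/N$ to $\delta$, so (5) holds again.

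Hence $\mathbb E\delta_\tau=O(N^{-1/4})$, and Markov's inequality excludes the last failure w.h.p. So w.h.p. both live sets at $\tau$ are $A_k$, and the parameters are within $o(1)$ of a reference with $v=q_k$.

*The last step.* This description remains valid for $o(N)$ further rounds, with $\|Z\|=o(N)$. By Lemma 2(2), the pair $(x^*,x^*)$ comes on top after $o(N)$ rounds, in probability.

While that pair is played, $w_i=q_k+o(1)$ is fixed. The quantity $n_i(x^*)(E_i(x^*)-w_i)$ is then a random walk with nonnegative start and steps $u(x^*,x^*)+\xi-w_i$. By (C1), these steps have mean at least $c$.

With probability at least a constant $c_0>0$, both walks stay positive forever. The probability that a first switch occurs after more than $r$ rounds is at most $Ce^{-cr}$. A failed attempt thus also takes $o(N)$ rounds in probability, and the argument can be repeated any fixed number $n$ of times.

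The limiting probability of not settling on $(x^*,x^*)$ is therefore at most $(1-c_0)^n$ for every $n$. This proves Theorem 4. ∎

### Proofs of Theorems 1–3

All three games have the form $u(x,y)=u(x,0)+\beta(x)y$ with $\beta>0$, so $q(x)=u(x,\mu)$. In each, we will have $x^*>\mu$ and $A_k=X\cap[0,x^*]$, with no ties in $q$. This gives (C1).

Condition (C2) follows once we know that

$$u(x,x)<q(x^*)\quad\text{for all levels }x<x^*. \tag{6}$$

Indeed, $u(x,y)\le u(x,x)$ for $y\le x<x^*$. Also, (6) gives $u(y,y)<q(y)$ for $y<x^*$, so $y<\mu$ and $u(x^*,y)<q(x^*)$.

For a balanced state, put $A=A_j\setminus\{x^*\}$. Define the break-even level $\rho(x)$ by

$$u(x,y)-v=\beta(x)(y-\rho(x)).$$

By (6), $\rho(x)>x$ on $A$. The next lemma bounds the unknown weights $\nu$ by those of lockstep play.

**Lemma 3:** *If $f(x)/(\rho(x)-x)$ is nondecreasing on $A$, then*

$$\sum_{x\in A}\nu(x)f(x)\le\frac1m\sum_{x\in A}f(x)\frac{\mu-x}{\rho(x)-x}.$$

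**Proof:** Dividing (2) by $\beta(x)$ and rearranging gives

$$\nu(x)(\rho(x)-x)=\frac{\mu-x}m+\sum_ys(x,y)(y-x). \tag{7}$$

Multiply by $\lambda(x)=f(x)/(\rho(x)-x)$ and sum over $A$. Since $s$ is symmetric, the double sum equals

$$-\tfrac12\sum_{x,y}s(x,y)(\lambda(x)-\lambda(y))(x-y)\le0.\qquad∎$$

We also need an elementary bound. If $W>0$ and $W(x)e^{-\alpha x}$ is nonincreasing on $[0,\bar x)$, with $\alpha\ge0$, then

$$\frac{\int_0^{\bar x}xW(x)\,dx}{\int_0^{\bar x}W(x)\,dx}\le\frac{\bar x}2+\frac{\alpha\bar x^2}{12}. \tag{8}$$

Chebyshev's integral inequality reduces this to $W=e^{\alpha x}$, where it follows from $\coth t-1/t\le t/3$.

**Reducing (C3) in the dilemma.** Rescale so that $(T,R,P,S)=(1+g,1,0,-l)$. Put $d=g-l$ and $\kappa=(g+l)/2$. By (1), $0<l<1$, $0<g<2$ and $|d|<1$. We have

$$u(x,y)=\beta(x)y-lx,\qquad\beta(x)=1+g-dx\ge1,\qquad u(x,x)=x+dx(1-x).$$

The function $q$ is strictly decreasing, and (6) gives $0<v<1+g$. Thus $\rho(x)=(v+lx)/\beta(x)$ is increasing, since the numerator of its derivative is $l(1+g-v)+gv>0$.

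Set $r=\rho(0)$ and $f(x)=(x-r)/(v+lx)$. Any $y$ in (C3) satisfies $y<r$ and $\rho(y)\ge r$. So the sum in (C3) is at most

$$\beta(y)\sum_{x\in A_j}\nu(x)f(x)\frac{\rho(x)}{\rho(x)-y}.$$

The last factor is positive and nonincreasing, while $f$ changes from negative to positive at $r$. Replacing that factor by its value at $r$ can only increase the sum. It therefore suffices to prove

$$\sum_{x\in A_j}\nu(x)f(x)<0. \tag{9}$$

**Proof of Theorem 1:** Here $k=2$ and $\mu=(1+a)/3\in(1/2,a)$. Also $q(a)>u(1,\frac12)=(1-l)/2>0$, which is (6).

There is only one balanced state. It has $\rho(a)=\mu$ and $\nu(a)=1/m$, and (7) gives $\nu(0)=\mu/(mr)$. With $\theta=\beta(a)/(1+g)$, inequality (9) becomes

$$r(a-r)<\theta\mu^2. \tag{10}$$

We have $0<r<\theta\mu$ and $a<3\mu/2$. We also have $\theta>1/2$, because $1+g<2(1+l)$.

If $r\ge a-\mu$, then $r(a-r)\le r\mu<\theta\mu^2$. Otherwise $r<a-\mu<a/2$, so $r(a-r)<(a-\mu)\mu<\mu^2/2<\theta\mu^2$. ∎

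**Proof of Theorem 2:** Let $x^*$ be the first level above $1/2$. All lower levels are below $\mu$. We first show that, for large $m$ and some $c>0$ independent of $m$,

$$q(x^*)-u(x,x)\ge c(\mu-x)\quad\text{for all levels }x<x^*. \tag{11}$$

This implies (6).

On $X_m$ we have $x^*=\frac{m+1}{2m}$ and $\mu=x^*-m^{-2}$. Thus $q(x^*)=u(\mu,\mu)-O(m^{-2})$, while $\mu-x\ge m^{-1}-m^{-2}$. The derivative of $u(x,x)$ is bounded away from zero, so (11) follows.

On $Y_m$, put $h=1/(m-1)$ and $e=\frac12-x\in[h/2,1/2]$. The left side of (11) is $e\,(1+de-\kappa h/(2e))$. The bracket is concave in $e$, with endpoint values $1-\kappa+dh/2$ and $1+d/2-\kappa h$. The extra hypothesis says exactly that $\kappa<1$, so (11) follows.

Next, $f/(\rho-x)$ is increasing on $[0,\max A]$. For $x<r$, its negative is the reciprocal of

$$(v+lx)\Big(1+\frac{\rho(x)-r}{r-x}\Big),$$

which is increasing. For $x\ge r$, the function $f$ is nonnegative and increasing, and $\rho-x$ is decreasing. The last claim holds because $\rho\le\mu<1$ and so $\rho'=(l+d\rho)/\beta<1$.

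Lemma 3 now gives

$$\sum_{A_j}\nu f\le\frac1m\sum_{x\in A}(x-r)W(x)+O(1/m),\qquad W(x)=\frac{(\mu-x)\beta(x)}{(v-u(x,x))(v+lx)},$$

where the $O(1/m)$ term accounts for $x^*$. By (11), $W$ is bounded on $A$, uniformly in $m$.

Suppose (9) fails for infinitely many $m$. Along a subsequence, $\max A\to\bar x\in[0,\frac12]$ and $v\to u(\bar x,\frac12)$. If $\bar x=0$, then $r\to\frac12$ and every term of (9) is eventually negative. So $\bar x>0$. Passing to the limit, with $\mu=\frac12$,

$$\int_0^{\bar x}(x-r)W(x)\,dx\ge0. \tag{12}$$

Since $u(\frac12,\frac12)-u(x,x)=(\frac12-x)(\beta(x)-\kappa)$, we can write $W=W_1W_2$, where

$$W_1=\frac{u(\frac12,\frac12)-u(x,x)}{v-u(x,x)},\qquad W_2=\frac{\beta}{(\beta-\kappa)(v+lx)}.$$

The factor $W_1$ is nonincreasing because $v\ge u(\frac12,\frac12)$. For the other factor,

$$(\log W_2)'=\frac1\beta\Big(\frac{d\kappa}{\beta-\kappa}-\frac l\rho\Big)\le1-l.$$

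This is clear if $d\le0$. If $d>0$, use $\beta-\kappa\ge1$, $\rho\le\frac12$ and $d\kappa<l+\frac12$.

By (8), the $W$-weighted mean of $x$ is at most $\bar x/2+(1-l)\bar x/24$. On the other hand,

$$r=\frac12-\frac{\kappa\bar x}{1+g}\ge\frac{\bar x}2+\frac{(1-l)\bar x}{2(1+g)}>\frac{\bar x}2+\frac{(1-l)\bar x}6.$$

This contradicts (12). ∎

**Proof of Theorem 3:** After a positive affine change of payoffs,

$$u(x,y)=\beta(x)y-x^2,\qquad\beta(x)=2-2\gamma+\gamma x\ge1,\qquad u(x,x)=(1-\gamma)x(2-x).$$

The function $q$ is a parabola with its peak at $\gamma\mu/2$, so $A_k=X_m\cap[0,x^*]$.

A tie in $q$ would make $m\gamma\mu=\gamma(m^2+m-2)/(2m)$ an integer. Then $\gamma$ would be rational and $m$ would divide twice its numerator, which is impossible for large $m$. Inequality (11) holds by the argument given for $X_m$.

For (C3), note that on $[0,1]$ and for large $m$,

$$\rho(x)=\mu-\frac{q(x)-v}{\beta(x)}\ge\mu-\frac{(x^*-\gamma\mu/2)^2}{2-2\gamma}\ge\frac{23}{64}-o(1)>0.355.$$

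Put $r=0.3$. The sum in (C3) is then at most $\beta(y)\sum_{A_j}\nu(x)(x-r)/(v-u(x,y))$.

Since $\gamma y<r$, the difference $u(r,y)-u(x,y)=(x-r)(x+r-\gamma y)$ has the sign of $x-r$. As $a_1<r$, it follows that $v-u(r,y)>0$. Replacing every denominator by this number can only increase the sum. So it suffices to prove (9) with $f(x)=x-r$.

This is immediate if $\max A_j<r$. Otherwise $A_j$ contains all levels up to its maximum, because $r>\gamma\mu$.

The derivative of $f/(\rho-x)$ has the sign of $\rho-r-(x-r)\rho'$, where $\rho'=(2x-\gamma\rho)/\beta$. For $r\le x\le\max A<\frac12$ this is positive, since $\rho'\le1$ and $\rho>x$. For $x<r$ it is at least $0.85\rho-0.3>0$, since $\rho'\ge-\rho/2$.

So Lemma 3 applies. Failure for infinitely many $m$ again yields (12), now with $0<\bar x\le\frac12$ and

$$W=W_1\cdot\frac{\beta(x)}{(1-\gamma)(\frac32-x)}.$$

As before $W_1$ is nonincreasing, and the second factor has logarithmic derivative at most $3/2$. By (8), the $W$-weighted mean of $x$ is at most $\frac14+\frac1{32}<r$, a contradiction. ∎

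## Worked Examples

Take the payoffs from Banerjee and Sen's first experiment, $(T,R,P,S)=(5,3,1,0)$. Here $g=1$ and $l=\frac12$.

On the two levels $\{0,1\}$, inequality (6) is exactly $R+S>2P$. Inequality (10), with $a=1$ and $\mu=\frac12$, becomes $g<l+l^2+3gl$, which holds here. Theorem 4 therefore recovers their conclusion for this game, with noise and without assuming lockstep play. So it is the additional levels that cause the loss in the following table.

| Levels | Selected level | Mean payoff |
|---|---|---|
| $\{0,1\}$ | $1$ | $3$ |
| $\{0,0.6,1\}$ | $0.6$ | $2.44$ |
| $X_m$ or $Y_m$, $m\to\infty$ | $\to1/2$ | $\to2.25$ |

The last value is $(T+R+P+S)/4$, which the agents already earned while exploring. In the duopoly of Theorem 3, each seller's gain over the Nash profit tends to three quarters of the monopoly gain.

## Conclusion and Future Work

Under the noise assumption, the Pareto optimality of CJAL fails to extend to graded versions of any dilemma satisfying (1). One extra level is enough, and on the fine grids studied here the agents stop halfway. In all these games they round the mean of their exploration up to the next available level.

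Our proofs need noise, so exactly deterministic rewards remain open. So do grids on which (6) fails, where we expect the mean to be rounded down. It would also be useful to know what happens when (C3) fails, and with more than two agents.
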